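\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\textup{\textsc{Reg}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{Online Convex Optimization with Noisy Probes and Oracle Feedback:\\ Efficient Algorithms and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Convex Optimization with probes, the learner may ask, in $k$ out of $T$ rounds, which of two points is about to have the smaller loss. The answer is wrong with probability $\delta$. Writing $k_\delta=k|1-2\delta|$, \citet{DGLR26} obtained regret $O(dT\ln T/k_\delta)$ in dimension $d$ with Continuous Exponential Weights, which integrates over the domain and needs every past loss in full. They asked whether an efficient algorithm can do as well.

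We determine the minimax regret, up to logarithmic factors, when each loss is accessible only through a subgradient or value oracle during its own round. For Lipschitz losses, the rates with one subgradient and with two values per round are respectively
\[
\tilde\Theta\Big(\min\Big\{\sqrt T,\ \frac{dT}{k_\delta}\Big\}\Big)
\qquad\text{and}\qquad
\tilde\Theta\Big(\min\Big\{\sqrt{dT},\ \frac{d^2T}{k_\delta}\Big\}\Big).
\]
Both fast rates are attained by a new Newton-type algorithm that stores one vector and one matrix and needs no smoothness. In particular, adversarial bandit convex optimization has long-horizon regret $\tilde\Theta(d^2)$ if the learner evaluates two points and keeps the better one. For losses that are only bounded, the fast rate with subgradients is $\tilde\Theta(d^{3/2}T/k_\delta)$, even with polynomially many oracle calls per round. Probes therefore separate subgradient feedback from full feedback, by a factor $\sqrt d$.
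\end{abstract}

\section{Introduction}\label{sec:intro}

In online convex optimization (OCO), a learner picks points $x_1,\dots,x_T$ from a convex set $K\subset\R^d$ and pays convex losses $f_1,\dots,f_T$ fixed by an adversary. It aims to keep small its regret,
\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\inf_{x\in K}\sum_{t=1}^T f_t(x).
\]
The framework is practical largely because the learner need not know the losses in full. One subgradient per round gives the optimal regret $\Theta(\sqrt T)$ for Lipschitz losses \citep{Z03}, and two function values give $\Theta(\sqrt{dT})$ \citep{DJWW15,S17}.

A little advance information changes these rates. \citet{BGIKM23} showed that comparing two points before every decision makes the regret independent of $T$ for linear and smooth losses. \citet{R24} showed that $k$ best-expert queries give regret of order $T/k$ in the experts problem. \citet{DGLR26} obtained the $T/k$ rate for all bounded convex losses from $k$ noisy comparisons.

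The last of these algorithms samples from a density built out of all previous losses, so its work and memory grow with time. Its authors leave open the trade-off between efficiency and regret. The usual remedy is to replace each loss by a tangent, and here it fails: the probe compares the true losses, and a step that looks profitable on the tangent may cross a kink. This leads to our question.
\begin{center}
\emph{How much are $k$ noisy probes worth to a learner that sees each loss\\ only through an oracle, and can it collect that benefit efficiently?}
\end{center}

\subsection{Our Model}\label{sec:model}

Let $K\subset\R^d$ be compact and convex with non-empty interior, and let $T\ge2$. An oblivious adversary fixes convex losses from one of two classes. In the \emph{Lipschitz class}, $K$ has Euclidean diameter at most $D$ and each $f_t:\R^d\to\R$ is $G$-Lipschitz. In the \emph{bounded class}, which is that of \citet{DGLR26}, we only assume $f_t:K\to[0,1]$.

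\paragraph{Probing budget.} In at most $k\ge1$ rounds of its choice, the learner may name two points of $K$. It is told the one with smaller loss with probability $1-\delta$, and the other one otherwise. Ties are broken at random. We take $\delta$ to be known. Since answers can be inverted, we assume $\delta<1/2$, and we write $k_\delta=k(1-2\delta)$.

\begin{definition}[Oracle feedback]
A \emph{value oracle} returns $f_t(x)$ at a queried point $x$ of the domain of $f_t$. A \emph{first-order oracle} also returns a subgradient, chosen by a fixed rule. The learner may use the oracle in at most $n$ rounds, where $k\le n\le T$, and may make at most $m$ adaptive calls in each. We set
\[
\kappa=1\ \text{ for a first-order oracle},\qquad
\kappa=\frac{d}{\min\{d,\lfloor m/2\rfloor\}}\ \text{ for a value oracle with } m\ge2 .
\]
\end{definition}

The main case is $n=T$. The case $n=k$ corresponds to the label-efficient setting of \citet{R24}.

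\paragraph{Protocol.} Round $t$ has three steps.
\begin{enumerate}
\item The learner may issue a probe.
\item It plays any $x_t\in K$ and pays $f_t(x_t)$.
\item It may call the oracle for $f_t$. It gets no other feedback, and cannot query $f_t$ in later rounds.
\end{enumerate}

\subsection{Our Results and Technical Challenges}

\paragraph{Regret guarantees.} For the Lipschitz class, the minimax regret is $GD\cdot\mathcal R$ up to logarithmic factors, where
\begin{equation}\label{eq:rate}
\mathcal R=\min\Big\{T\sqrt{\frac{\kappa}{n}},\ \frac{\kappa\,d\,T^2}{n\,k_\delta}\Big\}
\end{equation}
(Theorems~\ref{thm:main} and~\ref{thm:lb}). The lower bound assumes $n\ge\kappa d$ and that $d$ exceeds a universal constant. Gradient descent attains the first term. The second is attained by an algorithm that stores $O(d^2)$ numbers and whose work per round does not depend on $T$. We also find the rate for the bounded class with a first-order oracle (Theorems~\ref{thm:bounded} and~\ref{thm:lb}). Table~\ref{tab:rates} lists the main cases.

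\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Losses & Feedback per round & Regret & \\
\midrule
bounded & the whole function & $\min\{\sqrt{dT},\,dT/k_\delta\}$ & \citet{DGLR26}\\
bounded & $2$ to $\mathrm{poly}(d,T)$ first-order calls & $\min\{\sqrt{dT},\,d^{3/2}T/k_\delta\}$ & this paper, tight\\
Lipschitz & $1$ to $\mathrm{poly}(d,T)$ first-order calls & $\min\{\sqrt{T},\,dT/k_\delta\}$ & this paper, tight\\
Lipschitz & two values & $\min\{\sqrt{dT},\,d^2T/k_\delta\}$ & this paper, tight\\
\bottomrule
\end{tabular}
\caption{Worst-case regret over domains and losses, up to logarithms, for $n=T$ and $GD=1$.}\label{tab:rates}
\end{table}

The results extend to a purely bandit problem on the ball. Suppose the only feedback comes from $k$ rounds in which the learner evaluates two points and pays the smaller loss. The optimal fast rate is then $\tilde\Theta(d^2T^2/k^2)$, which is $\tilde\Theta(d^2)$ for $k=T$ (Corollary~\ref{cor:bandit}).

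\paragraph{Our approach and the main technical insight.} We keep a point $\mu$ and a preconditioner $B=A^{-1}$. A preconditioned step along a gradient $g$ with $\|g\|\le1$ costs about $\ip{g,Bg}\le\|Bg\|$ in regret. Probing the pair $\mu\pm\beta B\xi$, for a random sign vector $\xi$, gains about $\beta\|Bg\|$ on a linear loss. For large $\beta$, rare probes therefore pay for all the steps.

On a nonlinear loss the perturbation also has a cost, which is at most
\[
\Delta=\ip{\nabla f(X)-\nabla f(\mu),\,X-\mu},\qquad X=\mu+\beta B\xi .
\]
To pay for it, we multiply the tangent at $X$ by the weight $1+c\ip{\xi,x-\mu}$, with $c$ small. For a fixed comparator $x$, this weight has mean one and is positive with high probability, so the product is still essentially a lower bound on average. The product is quadratic in $x$, and we add its Hessian to $A$. Although this Hessian is indefinite, its expected first-order effect on $\ln\det A$ is $(2c/\beta)\E\Delta$. The total cost of nonlinearity is thus bounded by a log-determinant.

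\paragraph{Lower bounds.} We add to a random linear loss a convex wall that confines the learner to a moving ball of radius about $1/\sqrt d$. This reduces the gain from each probe by a factor $\sqrt d$. The comparator pays nothing, because the wall vanishes on a narrow cone leading to it. Full feedback reveals the cone at once, but polynomially many oracle calls miss it.

\subsection{On the Scope of the Results}

Our lower bounds allow unlimited computation and memory. They rely on each loss being unavailable after its round, and do not apply to algorithms that query old losses again. Our upper bounds are tuned with $\delta$, or with any upper bound on it below $1/2$, whereas \citet{DGLR26} adapt to unknown noise. For the bounded class, our algorithm makes two oracle calls per round, but its running time grows with $T$.

\section{Related Work}

The closest work is that of \citet{DGLR26}. We use their probing model and, like them and \citet{R24}, place probes uniformly at random so that their gain offsets a stability term.

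For probes with partial feedback, \citet{BGIKM23} and \citet{G26} treat stochastic multi-armed bandits. The former ask whether probes can beat $\sqrt T$ against an adversary, and Corollary~\ref{cor:bandit} answers the convex counterpart of that question. \citet{BCKP23} obtain regret $O(d^{3/2}\ln T)$ for linear bandits with queries. \citet{BCMS26} show that best-action queries are of little worst-case use under one-point bandit feedback.

Without probes, two-point feedback was introduced in OCO by \citet{ADX10}. For recent upper and lower bounds under one-point feedback, see \citet{BJLR26} and \citet{RH26}.

Our techniques have several precedents. Comparator-dependent reweighting underlies the kernel method of \citet{BEL21} and the Gaussian surrogates of \citet{LG23} and \citet{FHLM24}. The last two also charge curvature to a log-determinant, following the Online Newton Step \citep{HAK07}. Our multiplicative matrix update resembles the space dilation of \citet{Shor85}. Hiding later directions from an oracle goes back to \citet{N94}, and walls were used for this purpose by \citet{BJLLS19}.

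\section{Main Algorithm and Regret Guarantees}\label{sec:main}

Consider the Lipschitz class, rescaled so that $D=1$ and $G=1/2$. Let $\Pi$ be the Euclidean projection onto $K$, and let $F_t=f_t+\frac12\dist(\cdot,K)$. An oracle call for $f_t$ yields one for $F_t$. We use only the following properties:
\begin{equation}\label{eq:ext}
F_t\text{ is convex and $1$-Lipschitz on }\R^d,\qquad F_t=f_t\text{ on }K,\qquad f_t(\Pi x)\le F_t(x).
\end{equation}
The parameters are
\[
\pi=\frac n{2T},\quad \rho=\frac{k_\delta}{2T},\quad c=\frac1{8\sqrt{\ln(3dT)}},\quad \beta=\frac{10\kappa}{\rho},\quad a=\frac{8\beta}{c},\quad h=\frac1{dT}.
\]
We write $\|x\|_A^2=\ip{x,Ax}$.

\paragraph{Gradient estimates.} With a first-order oracle, the estimate $\hat g$ at a point $X$ is the returned subgradient of $F_t$. With a value oracle, it depends on an orthonormal basis $e_1,\dots,e_d$. Draw $i$ uniformly from $[d]$, and draw $U$ uniformly from the cube $[-h,h]^d$ in this basis. Let $U^\pm$ be $U$ with its $i$-th coordinate replaced by $\pm h$. Then $\hat g$ is the average of $d/\kappa$ independent copies of
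\begin{equation}\label{eq:est}
Y=d\cdot\frac{F_t(X+U^+)-F_t(X+U^-)}{2h}\,e_i .
\end{equation}
In both cases $\|\hat g\|\le d$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Tilted Newton with Noisy Probes}\label{alg:main}
Pick $\mu_1\in K$, set $A_1=aI$, and draw a uniform set $Q\subseteq[T]$ of size $k$\;
\For{$t=1,\dots,T$}{
Let $B=A_t^{-1}$, with orthonormal eigenbasis $e_1,\dots,e_d$\;
Draw $\xi=\sum_i\xi_ie_i$ with independent uniform signs $\xi_i$, and set $X^\pm=\mu_t\pm\beta B\xi$\;
Independently, with probability $\pi$, declare $t$ a \emph{learning round}\;
\eIf{$t\in Q$ and $t$ is not a learning round}{Probe $\Pi X^+$ and $\Pi X^-$, and play the answer\;}{Play $\Pi X^+$\;}
Set $(\mu_{t+1},A_{t+1})=(\mu_t,A_t)$\;
\If{$t$ is one of the first $n$ learning rounds}{
Compute $\hat g$ at $X^+$ in the basis $(e_i)$, and set $z=c\ip{\xi,B\hat g}$\;
\If{$z\ge-1/2$}{
$\mu'=\mu_t-B\hat g/(1+z)$\;
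$A'=A_t+c\,(\hat g\xi^\top+\xi\hat g^\top)+c^2\ip{\hat g,B\hat g}\,\xi\xi^\top$\;
$\mu_{t+1}=\arg\min_{x\in K}\|x-\mu'\|_{A'}$\;
$A_{t+1}=A'$ with every eigenvalue below $a$ raised to $a$\;
}}}
\end{algorithm}

Besides oracle calls and projections, a round of Algorithm~\ref{alg:main} takes one eigendecomposition and $O(d^3)$ arithmetic operations. The set $Q$ can be drawn online with a counter.

\begin{theorem}\label{thm:main}
For every sequence of losses in the Lipschitz class and either oracle, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_T]\le O\Big(GD\cdot\frac{\kappa\,d\,T^2}{n\,k_\delta}\,\ln^{3/2}(dT)\Big).
\]
Projected gradient descent with the same estimates has expected regret $O(GD\,T\sqrt{\kappa/n})$.
\end{theorem}

There are more than $n$ learning rounds with probability at most $e^{-n/6}$. Removing the cap on them therefore changes the expected regret by at most $Te^{-n/6}\le6T/n$, which both bounds absorb. We analyze the uncapped algorithm.

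\paragraph{Notation for one round.} Fix a comparator $x^\star\in K$ and a round $t$. Condition on the state $(\mu,A)=(\mu_t,A_t)$, which is independent of $Q$. Write $X=X^+$, $F=F_t$, and
\[
y=x^\star-\mu,\qquad w=1+c\ip{\xi,y}.
\]
For a first-order oracle, let $\bar F=F$ and $\tilde g=g=\hat g$. For a value oracle, let $\bar F(x)=\E F(x+U)$, $\tilde g=\nabla F(X+U)$ and $g=\nabla\bar F(X)$. The difference quotient in \eqref{eq:est} is the average of $\tilde g_i$ over the $i$-th coordinate of $U$. So in both cases $\bar F$ is convex and $1$-Lipschitz, and
\[
F\le\bar F\le F+1/T,\qquad \E[\hat g\mid\xi]=\E[\tilde g\mid\xi]=g\in\partial\bar F(X).
\]
Fix $g_0\in\partial\bar F(\mu)$ and define
\begin{gather*}
u=\ip{g_0,X-\mu},\qquad \Delta=\ip{g-g_0,X-\mu},\qquad \nu=\ip{\xi,B(\hat g-g)},\\
s=\beta\|Bg_0\|,\qquad \bar\Delta=\min\{\Delta,2\},\qquad\gamma=\E\bar\Delta .
\end{gather*}
Here $s$ measures the gain from a probe and $\gamma$ the cost of nonlinearity. The variable $u$ is a Rademacher sum with standard deviation $s\le\beta/a=c/8$. Khintchine's inequality gives $\E|u|\ge s/\sqrt2$. Convexity gives
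\begin{equation}\label{eq:sandwich}
0\le\bar F(X)-\bar F(\mu)-u\le\Delta .
\end{equation}

\subsection{Progress during learning rounds}

We track the potential
\[
\Phi_t=\tfrac12\|x^\star-\mu_t\|_{A_t}^2-\tfrac a2\ln\det A_t .
\]

\begin{lemma}\label{lem:potential}
Whenever the state is updated,
\[
\Phi_{t+1}-\Phi_t\le w\ip{\hat g,y}+\tfrac12w^2\ip{\hat g,B\hat g}-a\ln(1+z).
\]
\end{lemma}
\begin{proof}
Let $M=I+cB\hat g\xi^\top$. Then $A'=M^\top AM$ and $\det M=1+z>0$, so $A'$ is positive definite. Since $MB\hat g=(1+z)B\hat g$, we have
\[
M(x^\star-\mu')=My+B\hat g=y+wB\hat g .
\]
It follows that
\[
\|x^\star-\mu'\|_{A'}^2=\|y\|_A^2+2w\ip{\hat g,y}+w^2\ip{\hat g,B\hat g},\qquad \det A'=(1+z)^2\det A .
\]
So the claim holds with equality for the state $(\mu',A')$.

Projecting in the norm of $A'$ does not increase the distance to $x^\star$. After the projection, $\|x^\star-\mu_{t+1}\|\le1$. Raising an eigenvalue from $\lambda$ to $a$ therefore changes the potential by at most $\frac12(a-\lambda)-\frac a2\ln(a/\lambda)\le0$.
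\end{proof}

Next we bound the second moments of the estimate by the gain and the nonlinearity.

\begin{lemma}\label{lem:moments}
We have
\[
\E\ip{\hat g,B\hat g}\le\frac{2\kappa}\beta(s+8\gamma)+O(1/T),\qquad
a\,\E\nu^2\le\frac\kappa\beta(s+8\gamma)+O(1/T).
\]
\end{lemma}
\begin{proof}
Let $W\succeq0$ be diagonal in the basis $(e_i)$. By Jensen's inequality, the vector in \eqref{eq:est} satisfies $\E[\ip{Y,WY}\mid\xi]\le d\,\E[\ip{\tilde g,W\tilde g}\mid\xi]$. Moreover $\ip{\xi,BY}^2=\ip{Y,B^2Y}$, since $Y$ has at most one non-zero coordinate. We average $d/\kappa$ copies and use $\|\tilde g\|\le1$ and $\|B\|\le1/a$ to get
\begin{equation}\label{eq:second}
\E\ip{\hat g,B\hat g}\le2\kappa\,\E\|B\tilde g\|,\qquad
\E[\nu^2\mid\xi]\le\kappa\,\E[\|B\tilde g\|^2\mid\xi]\le\frac\kappa a\,\E[\|B\tilde g\|\mid\xi].
\end{equation}
For a first-order oracle these bounds are immediate. Put $v=\tilde g-g_0$ and $\sigma=\beta\|Bv\|$, so that $\sigma\le1/32$ and $\beta\|B\tilde g\|\le s+\sigma$. It suffices to show $\E\sigma\le8\gamma+12/T$.

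Since $\|U\|\le1/T$, every $x$ satisfies $\bar F(x)\ge\bar F(X)+\ip{\tilde g,x-X}-3/T$. Combining this with the left inequality in \eqref{eq:sandwich} gives
\[
\bar F(x)-\bar F(\mu)-\ip{g_0,x-\mu}\ge\ip{v,x-\mu}-\tilde\Delta,
\qquad\text{where }\tilde\Delta=\ip{v,X-\mu}+3/T .
\]
Taking $x=\mu$ shows $\tilde\Delta\ge0$. Also $\E[\tilde\Delta\mid\xi]=\Delta+3/T$, so $\E\min\{\tilde\Delta,2\}\le\gamma+3/T$ by concavity.

Now take $x=X'$, where $(X',\Delta')$ is an independent copy of $(X,\Delta)$. By the right inequality in \eqref{eq:sandwich}, the variable $Z=\ip{v,X'-\mu}$ is at most $\Delta'+\tilde\Delta$. Hence
\[
\E\min\{Z_+,2\}\le2\gamma+3/T .
\]
Given $v$, the variable $Z$ is a Rademacher sum with standard deviation $\sigma$. Since $\min\{x,2\}\ge x-x^2/8$,
\[
\E[\min\{Z_+,2\}\mid v]\ge\frac{\sigma}{2\sqrt2}-\frac{\sigma^2}{16}\ge\frac\sigma4 .
\]
The last two displays give the required bound on $\E\sigma$.
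\end{proof}

\begin{lemma}\label{lem:drift}
Conditionally on $t$ being a learning round,
\[
\E[\Phi_{t+1}-\Phi_t]\le f_t(x^\star)-\bar F(\mu)-2\gamma+\frac{\rho s}2+O(1/T).
\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $0\le w\le2$, $|u|\le1$ and $|c\nu|\le1/4$. By Hoeffding's inequality, each of the first two conditions fails with probability at most $2e^{-1/(2c^2)}$. For the third, note that $\kappa/a\le c/80$. Given $\xi$, the variable $c\nu$ is a sum of independent centered terms bounded by $2c\kappa/a\le c^2/40$. By \eqref{eq:second}, its variance is at most $c^2\kappa/a^2\le c^4/6400$. Bernstein's inequality then gives the same failure bound. Thus $\Pr(\mathcal E^c)\le6(3dT)^{-32}$.

\emph{The linear term.} By convexity and \eqref{eq:sandwich},
\[
\ip{g,y}\le\bar F(x^\star)-\bar F(X)+u+\Delta\le\bar F(x^\star)-\bar F(\mu)+\Delta .
\]
Also $\ip{g,y}\le1\le\bar F(x^\star)-\bar F(\mu)+2$, so we may replace $\Delta$ by $\bar\Delta$ in this bound.

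\emph{The determinant.} We have
\[
z=\frac c\beta(u+\Delta)+c\nu\ \ge\ \bar z:=\frac c\beta(u+\bar\Delta)+c\nu .
\]
On $\mathcal E$ we have $|\bar z|\le1/2$. So the update takes place, and $\ln(1+z)\ge\bar z-\bar z^2$.

\emph{Combining the terms.} On $\mathcal E$, Lemma~\ref{lem:potential} now gives
\[
\Phi_{t+1}-\Phi_t\le w\ip{\hat g-g,y}+w\big(\bar F(x^\star)-\bar F(\mu)\big)+2\bar\Delta+2\ip{\hat g,B\hat g}-a\bar z+a\bar z^2 .
\]
For every outcome, $|w|\le2\sqrt d$, $\|\hat g\|\le d$, and $a|z|$ and $a|\bar z|$ are $O(d^{3/2})$. So the left side is always at most $O(d^3)$, and the right side is $O(d^3)$ in absolute value. The inequality therefore holds in expectation up to $O(1/T)$.

The first term on the right has mean zero. Moreover $\E w=1$ and $a\E\bar z=8\gamma$. Using $\E[\nu\mid\xi]=0$, $\E\bar\Delta^2\le2\gamma$, $s\le c/8$, $c\le1/8$ and Lemma~\ref{lem:moments},
\[
a\E\bar z^2\le\frac{8c}\beta(2s^2+4\gamma)+c^2a\E\nu^2\le\frac\kappa\beta(s+8\gamma)+O(1/T).
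\]
One more use of Lemma~\ref{lem:moments} yields
\[
\E[\Phi_{t+1}-\Phi_t]\le\bar F(x^\star)-\bar F(\mu)-6\gamma+\frac{5\kappa}\beta(s+8\gamma)+O(1/T).
\]
The claim follows from $5\kappa/\beta=\rho/2\le1/2$ and $\bar F(x^\star)\le f_t(x^\star)+1/T$.
\end{proof}

\subsection{Loss during probing and non-probing rounds}

\begin{lemma}\label{lem:loss}
We have $\E f_t(x_t)\le\bar F(\mu)+2\gamma-\rho s/\sqrt2+O(1/T)$.
\end{lemma}
\begin{proof}
By \eqref{eq:ext}, \eqref{eq:sandwich} and $D=1$, we have $f_t(\Pi X)\le\bar F(\mu)+\min\{u+\Delta,1\}$. So when $|u|\le1$,
\[
f_t(\Pi X^\pm)\le\bar F(\mu)\pm u+\bar\Delta^\pm,
\]
where $\bar\Delta^\pm$ is the value of $\bar\Delta$ at $\pm\xi$. As above, the event $|u|>1$ contributes $O(1/T)$. A round without a probe thus has expected loss at most $\bar F(\mu)+\gamma+O(1/T)$.

Following a probe between losses $\ell$ and $\ell'$ costs $(1-\delta)\min\{\ell,\ell'\}+\delta\max\{\ell,\ell'\}$ on average. This is non-decreasing in both arguments. Up to $O(1/T)$, a probing round therefore has expected loss at most
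\[
\bar F(\mu)-(1-2\delta)\E|u|+\E[\bar\Delta^++\bar\Delta^-]\le\bar F(\mu)-(1-2\delta)\frac s{\sqrt2}+2\gamma .
\]
The round is a probing round with probability $(1-\pi)k/T\ge k/(2T)$, independently of the state and of $\xi$.
\end{proof}

\subsection{Proving the regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The potential changes only in learning rounds. When we add Lemmas~\ref{lem:drift} and~\ref{lem:loss}, the terms in $\gamma$ cancel and the terms in $s$ have a non-positive sum. Hence
\[
\E[f_t(x_t)]-f_t(x^\star)\le\frac1\pi\,\E[\Phi_t-\Phi_{t+1}]+O(1/T).
\]
An update increases the operator norm of $A_t$ by at most $3d^3$, so
\[
\Phi_1-\Phi_{T+1}\le\frac a2+\frac{ad}2\ln(1+3d^3T).
\]
Summing over $t$ and substituting $a/\pi=320\,\kappa T^2/(c\,n\,k_\delta)$ proves the first claim.

For the second, play $\mu_t$, and in learning rounds set $\mu_{t+1}=\Pi(\mu_t-\eta\hat g)$, with $\hat g$ computed at $\mu_t$ in a fixed basis. As in \eqref{eq:second}, $\E\|\hat g\|^2\le2\kappa$. The usual analysis with the potential $\frac12\|x^\star-\mu_t\|^2$ bounds the expected regret by $1/(2\eta\pi)+\eta\kappa T+1$. For the best $\eta$, this is $O(T\sqrt{\kappa/n})$.
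\end{proof}

\subsection{Bandit Convex Optimization with Two Choices}

A \emph{value probe} names two points of $K$, reveals both losses, and charges the learner the smaller one. This is the \textsc{AllProbe} model of \citet{BGIKM23}.

\begin{corollary}\label{cor:bandit}
Let $K$ be the unit ball, and let the losses $f_t:K\to[0,1]$ be convex and $1$-Lipschitz. A learner whose only feedback comes from $k\ge2$ value probes can efficiently guarantee
\[
\E[\Reg_T]\le O\Big(\min\Big\{T\sqrt{\frac dk},\ \frac{d^2T^2}{k^2}\ln^{3/2}(dT)\Big\}\Big).
\]
For $d\ge2^{11}$ and $k\ge d^2$, this is optimal up to logarithmic factors.
\end{corollary}
\begin{proof}
All evaluations must now lie in $K$, so we use a perspective extension in the manner of \citet{FHLM24}. The function $P(x,r)=rf_t(x/r)+r-1$ is jointly convex on $\{r\ge\max(1,\|x\|)\}$. It is $1$-Lipschitz in $x$, and its slope in $r$ lies in $[0,3]$.

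Put $r(x)=\max\{1,\|x\|\}$, $\Pi x=x/r(x)$ and $F_t(x)=P(x,r(x))=\min_rP(x,r)$. Then $F_t$ is convex and $4$-Lipschitz, equals $f_t$ on $K$, and dominates $f_t\circ\Pi$. After rescaling, \eqref{eq:ext} holds. Moreover, $F_t(x)$ can be computed from $f_t(\Pi x)$.

Apply Theorem~\ref{thm:main} with $m=2$, $\delta=0$ and both budgets equal to $\lfloor k/2\rfloor$. In a learning round, spend a value probe on the points $\Pi(X+U^\pm)$. Both have loss at most $F_t(X)+1/T$, so Lemma~\ref{lem:loss} still holds. The gradient descent bound is unaffected for the same reason.

Conversely, a value probe can be simulated by a noiseless comparison and two value calls. So Theorem~\ref{thm:lb}(1) applies with $n=k$ and $\kappa=d$.
\end{proof}

\subsection{Bounded Losses}

For the bounded class, we run exponential weights on the maximum of two tangents.

\begin{theorem}\label{thm:bounded}
For the bounded class, two first-order calls per round suffice to guarantee
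\[
\E[\Reg_T]\le O\Big(\min\Big\{\sqrt{dT\ln T},\ \frac{d^{3/2}\,T\ln T}{k_\delta}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
\emph{The algorithm.} Let $p_t$ be the density on $K$ proportional to $\exp(-\eta\sum_{\tau<t}\psi_\tau)$, for the convex functions $\psi_\tau$ defined below. Let $\mu$ and $\Sigma$ be its mean and covariance. Draw a uniform sign vector $\xi$ and put $X^\pm=\mu\pm\Sigma^{1/2}\xi/(32\sqrt d)$. In $k$ uniformly chosen rounds, probe $X^\pm$ and play the answer. In the other rounds, play $\mu$. Then query $\mu$ and $X^+$, obtaining subgradients $g_0$ and $g=g_0+v$. Let $\psi_t\le f_t$ be the maximum of the two tangents.

\emph{Geometry.} A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|Z|>x)\le e^{1-x}$ \citep[Lemmas 5.5 and 5.7]{LV07}. The density bound gives $\E Z_+\ge1/8$. Applied to the marginals of $p_t$, this shows that $K$ contains the ellipsoid $\{x:\|x-\mu\|_{\Sigma^{-1}}\le1/8\}$. In particular, $X^\pm$ are interior points. The ellipsoids of radius $3/32$ around $\mu$ and $X^+$ lie in $K$, and $0\le f_t\le1$. Hence $\|g_0\|_\Sigma$ and $\|g\|_\Sigma$ are at most $11$.

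\emph{The mix loss.} We have $|\ip{v,X^+-\mu}|\le\|v\|_\Sigma/32$. Each tangent lies below $f_t$ at the base point of the other, so
\[
\big(\ip{v,x-\mu}-\|v\|_\Sigma/32\big)_+\ \le\ \psi_t(x)-f_t(\mu)-\ip{g_0,x-\mu}\ \le\ \ip{v,x-\mu}_+ .
\]
Let $H=\psi_t-f_t(\mu)$. Then $\E_{p_t}H\ge\frac3{32}\|v\|_\Sigma$ and $|H|\le|\ip{g_0,x-\mu}|+|\ip{v,x-\mu}|$. We apply $e^{-\eta H}\le1-\eta H+\eta^2H^2e^{\eta|H|}$ together with the tail bound. Since the $\Sigma$-norms are bounded, there are universal constants $C,\eta_0>0$ with $C\eta_0\le1/32$ such that, for $\eta\le\eta_0$,
\[
M_t:=-\frac1\eta\ln\E_{p_t}e^{-\eta\psi_t}\ \ge\ f_t(\mu)+\frac3{32}\|v\|_\Sigma-C\eta\big(\|g_0\|_\Sigma+\|v\|_\Sigma\big).
\]

\emph{The learner's loss.} By convexity, $f_t(X^+)\le f_t(\mu)+\ip{g_0,X^+-\mu}+\|v\|_\Sigma/32$. The same holds for $X^-$ with $-\xi$ in place of $\xi$. The density $p_t$ is independent of the probing times. Conditionally on it, the argument of Lemma~\ref{lem:loss} gives
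\[
\E f_t(x_t)\le f_t(\mu)+\frac{\E\|v\|_\Sigma}{16}-\frac{k_\delta\|g_0\|_\Sigma}{46\,T\sqrt d}
\le\E M_t+11\Big(C\eta-\frac{k_\delta}{46\,T\sqrt d}\Big)_+ .
\]

\emph{Summing.} The sum of the $M_t$ telescopes to $-\frac1\eta\ln\E_{p_1}\exp(-\eta\sum_t\psi_t)$. As in \citet{DGLR26}, restrict the integral to $(1-\frac1T)x^\star+\frac1TK$. This set has mass $T^{-d}$, and on it $\psi_t\le f_t\le f_t(x^\star)+1/T$. Therefore
\[
\E[\Reg_T]\le1+\frac{d\ln T}\eta+11\,T\Big(C\eta-\frac{k_\delta}{46\,T\sqrt d}\Big)_+ .
\]
The choice $\eta=\min\{\eta_0,k_\delta/(46CT\sqrt d)\}$ gives the second bound. The choice $\eta=\min\{\eta_0,\sqrt{d\ln T/T}\}$, together with $\Reg_T\le T$, gives the first.
\end{proof}

\section{Concluding Remarks}

The efficiency question of \citet{DGLR26} has different answers for the two classes. For Lipschitz losses, the rate $dT/k_\delta$ is attainable up to logarithms with one subgradient per round, at a cost comparable to the Online Newton Step. For bounded losses, no learner that makes polynomially many oracle calls to each loss during its round can attain it, and the right rate is $d^{3/2}T/k_\delta$.

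We leave three questions open. The first is to match these rates without knowing $\delta$. The second is to attain Theorem~\ref{thm:bounded} with work per round independent of $T$. The third is to find the rate for bounded losses with two values per round.

\clearpage
\appendix
{\noindent\LARGE\bf Appendix}

\section{Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $d\ge2^{11}$, $k\le n\le T$ and $n\ge\kappa d$.
\begin{enumerate}
\item[(1)] Let $K$ be a Euclidean ball of diameter $D$. For either oracle and every learner, there is a sequence of convex $G$-Lipschitz losses, of absolute value $O(GD)$ on $K$, such that
\[
\E[\Reg_T]\ge\Omega\Big(\frac{GD\cdot\mathcal R}{\ln(dmT)}\Big).
\]
\item[(2)] Let $n=T$, with a first-order oracle. There is a convex body $K$ on which, for every learner, some sequence of convex losses with values in $[0,1]$ gives
\[
\E[\Reg_T]\ge\Omega\Big(\frac1{\ln^2(dmT)}\min\Big\{\sqrt{dT},\ \frac{d^{3/2}T}{k_\delta}\Big\}\Big).
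\]
\end{enumerate}
\end{theorem}

Both parts use the same random construction. Let $L$ be the smallest even integer above $C_0\ln(dmT)$, for a large universal constant $C_0$. Call a quantity \emph{negligible} if it is at most $(dmT)^{O(1)}e^{-\Omega(L)}$, with constants independent of $C_0$. All losses below have second moments polynomial in $d,T,L$. By Cauchy--Schwarz, an event of negligible probability has a negligible effect on their expectations.

With $c_0=2^{-16}$, set
\[
J=\max\Big\{1,\Big\lfloor\min\Big\{\frac dL,\frac n{\kappa d}\Big\}\Big\rfloor\Big\},\quad
r=\frac4{\sqrt J},\quad
\eps=\max\Big\{\sqrt{\frac{c_0\kappa J}n},\frac{48k_\delta}{T\sqrt d}\Big\},\quad
q=\frac{c_0\kappa J}{n\eps^2}.
\]
Then $q\le1$ and $\eps\le48/\sqrt d$.

\paragraph{The instance.} Split the rounds into $J$ consecutive epochs, each of length at most $2T/J$. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Define
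\[
o_j=\frac1{\sqrt J}\sum_{i<j}\theta_i,\qquad
x^\star=\frac1{\sqrt J}\sum_{i\le J}\theta_i,\qquad
C_j=\operatorname{conv}\big(\{x:\|x-o_j\|\le r\}\cup\{x^\star\}\big).
\]
Each round is \emph{active} independently with probability $q$. In an active round $t$ of epoch $j$, the vector $g_t$ is a fresh sample from a law $P_{\theta_j}$ given below. In an inactive round, $g_t=0$. The loss is
\[
f_t(x)=\ip{g_t,x}+\lambda\dist(x,C_j).
\]
A first-order oracle returns the least-norm subgradient of this function on $\R^d$.

\paragraph{The signal for part (1).} Let $P_\theta=\mathcal N(-\eps\theta,I/d)$, $\lambda=\eps+\sqrt{2L/d}$ and $K=\{x:\|x\|\le3\}$.

\paragraph{The signal for part (2).} Let $\mathcal A\subseteq\{\pm1/\sqrt d\}^d$ be a symmetric multiset whose uniform element has $L$-wise independent coordinates. The standard construction from polynomials of degree less than $L$ over a binary field gives $|\mathcal A|\le2(2d)^L$. Put $N=5000L$ and $b=\eps\sqrt{d/N}$.

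Draw $\phi_1,\dots,\phi_N\in\mathcal A$ independently, with density $1-\operatorname{clip}(b\sqrt d\ip{\phi,\theta})$ relative to the uniform law, where clip truncates to $[-1,1]$. Let $P_\theta$ be the law of $N^{-1/2}\sum_l\phi_l$. Finally, set
\[
\lambda=e\sqrt{NL/d},\qquad K=\big\{x:\ \|x\|\le3,\ |\ip{\phi,x}|\le2L/\sqrt d\ \text{ for all }\phi\in\mathcal A\big\}.
\]

\begin{lemma}\label{lem:signal}
In both parts the following hold, where $\theta$ is uniform and $g\sim P_\theta$.
\begin{enumerate}
\item[(a)] $\E\big\|\E[g\mid\theta]+\eps\theta\big\|^2$ is negligible.
\item[(b)] For every $\theta$ and $v$, the variance of $\ip{g,v}$ is at most $2\|v\|^2/d$, and $\Pr(|\ip{g,v}|>\lambda\|v\|)$ is negligible.
\item[(c)] Except with negligible probability, $x^\star\in K$ and all losses satisfy the following. In part (1), they are $O(\sqrt L)$-Lipschitz and of absolute value $O(\sqrt L)$ on $K$. In part (2), they have absolute value $O(L^{3/2}/\sqrt d)$ on $K$.
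\end{enumerate}
\end{lemma}
\begin{proof}
A Rademacher sum $Z$ of variance at most $1$ satisfies $\E e^{Z^2/4}\le\sqrt2$. If $J=1$, then $\|x^\star\|=1$. Otherwise $d\ge2L$, and $\Pr(\|x^\star\|>3)\le2^{d/2}e^{-9d/4}$ is negligible. When $x^\star\in K$, we have $\dist(\cdot,C_j)\le6$ on $K$. The claims for part (1) now follow from Gaussian concentration.

Consider part (2). Without clipping, the mean of $g$ would be $-\sqrt N\,b\,\theta/\sqrt d=-\eps\theta$. For each $\phi$, clipping occurs with probability at most $2e^{-1/(2b^2)}\le2e^{-L}$ over $\theta$. This proves (a).

For uniform $\phi$, independence gives $\E\ip{\phi,v}^2=\|v\|^2/d$ and $\E\ip{\phi,v}^L\le(L/d)^{L/2}\|v\|^L$. So $|\ip{\phi,v}|>e\sqrt{L/d}\,\|v\|$ with probability at most $e^{-L}$. The density of each $\phi_l$ is at most $2$, and (b) follows.

By Hoeffding's inequality, $x^\star$ violates some linear constraint of $K$ with probability at most $2|\mathcal A|e^{-2L^2}$, which is negligible. On $K$ we have $|\ip{g,x}|\le2L\sqrt{N/d}$. This proves (c).
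\end{proof}

Define the \emph{ideal run} by using the same randomness with the losses
\[
\tilde f_t(x)=\ip{g_t,x}+\lambda\big(\|x-o_j\|-r\big)_+ .
\]
Up to the end of epoch $j$, this run does not depend on $\theta_{j+1},\dots,\theta_J$.

\begin{lemma}\label{lem:hidden}
Except with negligible probability, the learner receives the same answers and pays the same losses in the real and ideal runs.
\end{lemma}
\begin{proof}
The functions $f_t$ and $\tilde f_t$ agree near $o_j$. For $x\ne o_j$, let $u=(x-o_j)/\|x-o_j\|$, and suppose that $\ip{x^\star-o_j,u}<r$. Then $C_j$ lies in the halfspace $\{x':\ip{x'-o_j,u}\le r\}$. It also contains the ball of radius $r$ around $o_j$. Hence $\dist(x,C_j)=(\|x-o_j\|-r)_+$. The condition is open, so $f_t=\tilde f_t$ in a neighborhood of $x$.

In the ideal run, at most $(m+3)T$ points are played, probed or queried. Each such point in epoch $j$ is independent of $\theta_{j+1},\dots,\theta_J$. The condition can fail for it only if $\sum_{i>j}\ip{\theta_i,u}\ge3$. This is impossible if $J=1$. Otherwise it has probability at most $e^{-9d/(2J)}\le e^{-L}$. By a union bound and induction over the answers, the two runs coincide except with negligible probability.
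\end{proof}

We next show that the learner cannot find $\theta_j$ during epoch $j$. Write $j(t)$ for the epoch of round $t$. Let $\mathcal F_t$ consist of the learner's random seed, the vectors $\theta_i$ with $i<j(t)$, and everything the learner has seen before round $t$ of the ideal run.

\begin{lemma}\label{lem:info}
If each $u_t$ is $\mathcal F_t$-measurable and $\|u_t\|\le1$, then $\sum_t\E|\ip{\theta_{j(t)},u_t}|\le T/16$.
\end{lemma}
\begin{proof}
Call a round \emph{observed} if it contains a probe or an oracle call. Whether a round is observed is decided before any feedback from it. Let $n_j$ count the observed rounds of epoch $j$, so that $\sum_jn_j\le2n$.

Condition on the seed and on all earlier epochs. These are independent of $\theta_j$ and determine $o_j$. In each observed round, we additionally reveal whether it is active. Let $I_j$ be the conditional mutual information between $\theta_j$ and the transcript of epoch $j$, augmented as described below. We claim that
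\begin{equation}\label{eq:info}
I_j\le8q\eps^2\,\frac d\kappa\,\E n_j .
\end{equation}

\emph{Part (1).} Up to independent coins, the feedback of an active observed round is determined by at most $4d/\kappa$ adaptive linear measurements of $g_t$. Indeed, $d$ measurements always suffice, and $m+1$ suffice for a value oracle. We reveal these measurements, and may take their directions to be orthonormal. Given $\theta_j$ and the earlier ones, a measurement in direction $v$ has law $\mathcal N(-\eps\ip{\theta_j,v},1/d)$. Flipping coordinate $i$ of $\theta_j$ changes this law by $2\eps^2v_i^2$ in relative entropy.

Let $\mathbb P_\theta$ be the law of the transcript given $\theta_j=\theta$, and let $\theta^{i}$ be $\theta$ with coordinate $i$ flipped. The coordinates are independent, so $I_j$ is at most the sum over $i$ of the information about coordinate $i$ given all the others. By convexity of relative entropy,
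\[
I_j\le\sum_{i=1}^d\E\KL(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{i}}).
\]
By the chain rule, the right side equals $2\eps^2$ times the expected number of measurements. This gives \eqref{eq:info}.

\emph{Part (2).} We reveal $\phi_1,\dots,\phi_N$ in each active observed round. The relative entropy of each $\phi_l$ from the uniform law is at most its $\chi^2$-divergence, which is at most $b^2$. Comparing with the transcript generated by uniform samples gives $I_j\le qNb^2\,\E n_j=q\eps^2d\,\E n_j$. This proves \eqref{eq:info}.

\emph{Conclusion.} For $t$ in epoch $j$, the Donsker--Varadhan inequality gives $\frac d4\E\ip{\theta_j,u_t}^2\le I_j+\ln\sqrt2$. By Cauchy--Schwarz and \eqref{eq:info},
\[
\Big(\frac1T\sum_t\E|\ip{\theta_{j(t)},u_t}|\Big)^2\le\frac2J\sum_j\frac{4I_j+2}d
\le\frac{128\,q\eps^2n}{\kappa J}+\frac4d=128c_0+\frac4d\le2^{-8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
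\emph{The comparator.} Since $x^\star\in C_j$, Lemma~\ref{lem:signal}(a) gives $\E f_t(x^\star)=-q\eps/\sqrt J$ up to a negligible error.

\emph{The learner.} Consider round $t$ of epoch $j$ in the ideal run. The play is $o_j+v^\omega$, where $\omega\in\{0,1\}$ is the answer to the probe and $v^0,v^1$ are $\mathcal F_t$-measurable. If there is no probe, take $v^0=v^1$. Let $\bar v^0,\bar v^1$ be their projections onto the ball of radius $r$ around the origin. Then
\[
\tilde f_t(x_t)=\ip{g_t,o_j}+\ip{g_t,\bar v^\omega}+\Big(\ip{g_t,v^\omega-\bar v^\omega}+\lambda\|v^\omega-\bar v^\omega\|\Big).
\]
The first term has negligible mean, as $o_j$ is independent of $\theta_j$. By Lemma~\ref{lem:signal}(b), the bracket is non-negative for both values of $\omega$, except with negligible probability.

For the middle term, in an active round we split $g_t$ into its mean given $\theta_j$ and a centered noise. Up to a negligible error, the mean contributes at least
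\[
-q\eps\,\E\big[|\ip{\theta_j,\bar v^0}|+|\ip{\theta_j,\bar v^1}|\big].
\]
By Lemma~\ref{lem:info}, these contributions sum to at least $-2q\eps rT/16=-q\eps T/(2\sqrt J)$.

A $\delta$-noisy answer is a fair coin with probability $2\delta$ and is truthful otherwise. The noise contributes zero in expectation unless the round has a truthful probe. In that case, Lemma~\ref{lem:signal}(b) applied to both candidates shows that it contributes at least $-2qr\sqrt{2/d}\ge-12q/\sqrt{dJ}$. The expected number of truthful probes is at most $k_\delta$.

\emph{The regret.} By Lemma~\ref{lem:hidden}, and up to a negligible error, the expected regret against $x^\star$ in the real run is at least
\[
\frac q{\sqrt J}\Big(\frac{\eps T}2-\frac{12k_\delta}{\sqrt d}\Big)\ \ge\ \frac{q\eps T}{4\sqrt J}
\ =\ \frac14\min\Big\{T\sqrt{\frac{c_0\kappa}n},\ \frac{c_0\kappa\sqrt{dJ}\,T^2}{48\,n\,k_\delta}\Big\}.
\]
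This is at least a positive universal constant, so it absorbs the negligible errors when $C_0$ is large.

By definition, $J\ge d/(2L)$ or $J\ge n/(2\kappa d)$. In the first case, the second entry of the minimum is $\Omega\big(\kappa dT^2/(nk_\delta\sqrt L)\big)$. In the second case, it is $\Omega(T\sqrt{\kappa/n})$, because $k_\delta\le T$. The expected regret is therefore $\Omega(\mathcal R/\sqrt L)$.

\emph{Normalization.} Replace each instance that violates Lemma~\ref{lem:signal}(c) by the zero losses. This has a negligible effect, so some fixed admissible sequence has expected regret $\Omega(\mathcal R/\sqrt L)$. For part (1), rescale the domain to diameter $D$ and the losses to Lipschitz constant $G$, which multiplies the regret by $\Omega(GD/\sqrt L)$. For part (2), multiply the losses by $\Theta(\sqrt d/L^{3/2})$ and add $1/2$, and note that $\mathcal R=\min\{\sqrt T,dT/k_\delta\}$.
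\end{proof}

\end{document}
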